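\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LOT}{\mathrm{LOT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rate}[2]{\langle #1\rangle_{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\title[The Price of Anarchy of Age-Based Bidding]{The Price of Anarchy of Age-Based Bidding in Repeated Auctions with Dynamic Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Items arrive as a Poisson process and are auctioned among several buyers. Each buyer's value is a bounded, concave, non-decreasing function of the time since his last win. His bid is a non-decreasing function of that time and does not exceed his value. We prove that, in the long run and for equilibria with vanishing total regret, the price of anarchy is exactly $(3+\sqrt5)/2\approx2.618$. This holds for coarse correlated equilibria of second price auctions and for pure equilibria of first price auctions. If we only assume that no buyer gains by bidding half of his value, a factor $4$ holds for every discount rate.
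\end{abstract}

\maketitle

\section{Introduction}

\subsection{Repeated auctions with dynamic value: a market problem}
Heymann, Gilotte and Chan-Renous~\cite{HGC} study a buyer whose value for an item grows back with the \emph{age} of his last purchase. They show that he should not bid his value, even in a second price auction, and they compute his optimal bid against an iid competition. His competitors, however, have ages of their own and the same reason to plan ahead. This article asks how much welfare the market loses when they all do.

The difficulty is that the competition reacts. A buyer who wins more often makes his rivals older, which raises their bids. A bidding function can therefore contain threats that are never observed at equilibrium. Prices may be close to zero while no one dares to ask for a larger share. The usual welfare arguments evaluate a deviation against the equilibrium prices, so they do not apply.

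\subsection{Display advertising auctions}
The motivating market is the sequence of opportunities to show a banner to one user. Several advertisers compete for them, and each one suffers from the user's fatigue with his own ads. The follow-ups of~\cite{HGC} take the point of view of a single advertiser. They cover policy learning~\cite{HCG}, regret bounds when the primitives are unknown~\cite{HS}, and planning under richer fatigue models~\cite{PPHL}. Fikioris et al.~\cite{spacing} study a budgeted bidder with a concave spacing objective, again against iid prices. In~\cite{temporal}, several budgeted bidders who run the same learning rule are shown to obtain evenly spaced wins. Without incentives, allocating the items is a continuous time version of the recharging bandit problem~\cite{KI}. We know of no earlier bound on equilibrium welfare in the model of~\cite{HGC}.

\subsection{Welfare in repeated auctions}
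Three lines of work are close to ours.

The first treats sequential auctions as games. For two buyers of identical items who do not overbid, the welfare loss is bounded~\cite{ALV}. In general it is unbounded, both for submodular buyers~\cite{PST} and for a mix of additive and unit-demand buyers~\cite{FLS}.

The second obtains constant bounds by smoothness arguments~\cite{ST}. In particular, Fikioris and Tardos~\cite{FT} treat budgeted submodular buyers who scale their marginal values. Their regret is computed with the realized competing bids held fixed. Ours accounts for the effect of a deviation on those bids.

The third studies stationary strategies in games whose state carries over between rounds. The closest in spirit is the work of Gaitonde and Tardos~\cite{GT}, who find the exact price of anarchy of patient queues. In auctions, stationary strategies are commonly justified as approximate equilibria against arbitrary deviations~\cite{IJS,BBW}. We use the same notion, for any number of buyers.

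\subsection{Contribution}
Let $\varphi=(1+\sqrt5)/2$. For bounded concave values, Poisson arrivals, and monotone age-based bids without overbidding, we show that the long-run price of anarchy of approximate equilibria is exactly $\varphi^2$ (Theorems~\ref{th:upper} and~\ref{th:lower}). The benchmark is a planner who knows all arrival times in advance. The upper bound allows random profiles in second price auctions and deterministic profiles in first price auctions.

The proof rests on two tools. The first bounds the threats that a bidding function can hide by the value its owner earns at equilibrium. The second is a \emph{covert} deviation. It wins well-spaced items, yet the items it leaves to the rivals form exactly a Poisson process and reveal nothing about when it will win next.

We then weaken the equilibrium condition. If no buyer gains by bidding half of his value, the welfare is at least a quarter of the optimum (Theorem~\ref{th:closed}). For buyers who shade their values, this extends in the long run to every time-invariant, monotone, submodular fatigue model with finite memory (Theorem~\ref{th:general}). All proofs are in the appendix.

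\section{Model and bidding game}

Auctions take place at the points of a Poisson process $\cA$ on $\RR_+$. We choose the time unit so that its intensity is $1$. There are $n$ buyers. The age of a buyer at time $t$ is the time since his last win strictly before $t$. The user is new, so the age is $+\infty$ until the first win. Buyer $i$ values an item at $k_i(\tau)$ when his age is $\tau$. The function $k_i:[0,\infty]\to\RR_+$ is continuous, bounded, concave and non-decreasing.

The highest positive bid wins, and ties are broken in a fixed order. A zero bid is an abstention. The winner pays the highest other bid (second price) or his own bid (first price). Buyer $i$ uses a function of his age from the set
\[
\cB(k_i)=\{b:[0,\infty]\to\RR_+ \text{ non-decreasing},\ b\le k_i\}.
\]
This set contains the shading policies $\alpha k_i$ with $\alpha\in[0,1]$, as well as the optimal bids of~\cite{HGC} for concave values. Some restriction is unavoidable: even with constant values, overbidding or history-dependent punishments can sustain arbitrarily bad allocations. A \emph{profile} is a choice of one function for each buyer. A \emph{random profile} is drawn once, from any joint law, independently of $\cA$.

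Fix a discount rate $\gamma>0$. For a process $X$ and a random set $S\subset\cA$, define the \emph{rate} and the \emph{time average}
\[
\rate{X}{S}=\gamma\,\EE\sum_{t\in S}e^{-\gamma t}X_t,\qquad
\overline X=\gamma\,\EE\int_0^\infty e^{-\gamma t}X_t\,\dd t .
\]
Each is $\gamma$ times the expected undiscounted total up to an independent exponential time $T_\gamma$ of parameter $\gamma$. By the compensation formula, $\rate{X}{\cA}=\overline X$ for every bounded predictable $X$.

Let $W_i$ and $R_i$ be the rates of value and of payment of buyer $i$. His payoff is $u_i=W_i-R_i\ge0$. The welfare is $W=\sum_iW_i$ and the revenue is $R=\sum_iR_i$. For a random profile, these quantities are averaged over the draw.

We write $\OPT$ for the supremum of the welfare over all allocations, which may depend on the whole of $\cA$. We write $\LOT\le\OPT$ for the best welfare of a \emph{lottery}, which gives each item independently to buyer $i$ with a fixed probability $x_i$.

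The \emph{regret} of buyer $i$ is the positive part of the most he can gain by deviating alone. The other buyers keep their bidding functions, and their ages react. A deviation may use past auction times, the buyer's own outcomes and private randomness, but it does not see the draw of a random profile. Let $\Reg$ be the sum of the regrets. Thus $\Reg=0$ defines a Nash equilibrium, or a coarse correlated equilibrium if the profile is random. We write $\Reg_\cB$ when deviations are limited to $\cB(k_i)$, and $\Reg_{1/2}$ when the only deviation is $k_i/2$. Clearly $\Reg_{1/2}\le\Reg_\cB\le\Reg$.

Call a set of wins \emph{causal} if it is chosen without knowledge of future arrivals.

\begin{lemma}\label{lem:age}
Let $S\subset\cA$ be a random set of wins and $\tau$ the associated age. Set $\Phi(s)=\overline{\mathbf 1\{\tau<s\}}$ and $\nu(s)=\rate{\mathbf 1\{\tau\ge s\}}{S}$. For finite $s$,
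\begin{align}
\rate{\min(\tau,s)}{S}&=\int_0^s\nu=\Phi(s)+\gamma\int_0^s\Phi,\label{eq:min}\\
\Phi(s)&=e^{-\gamma s}\int_0^se^{\gamma r}\nu(r)\,\dd r.\label{eq:Phi}
\end{align}
If $S$ is causal, then $N=\Phi+\nu$ satisfies $1-N(s)=\rate{\mathbf 1\{\tau\ge s\}}{\cA\setminus S}$. In that case $N$ is non-decreasing and at most $1$, and $\Phi,\nu,N$ are continuous on $[0,\infty]$.
\end{lemma}

\section{Price of anarchy}

\subsection{Hidden threats}
The next lemma compares two histories of the same buyer. The first will be the equilibrium play, and the second the play after a rival deviates.

\begin{lemma}\label{lem:threat}
Let $b\in\cB(k)$, and let $S,\hat S$ be causal sets of wins with ages $\tau,\hat\tau$. If $R\ge\rate{b(\tau)}{\cA\setminus S}$, then
\[
\rate{(b(\hat\tau)-R)^+}{\hat S}\le\rate{k(\tau)}{S}.
\]
\end{lemma}

In both auction formats, a losing bid is at most the price paid. Hence the revenue $R$ satisfies the hypothesis for every buyer. Summing over the rivals of buyer $i$ gives the following.

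\begin{corollary}\label{cor:threat}
Fix a deterministic profile, and let buyer $i$ deviate. Let $\hat S$ be his wins and $c_t$ the highest competing bid under the deviation. Then
\[
\rate{(c-R)^+}{\cA\setminus\hat S}\le W-W_i ,
\]
where $R$, $W$ and $W_i$ are those of the original profile.
\end{corollary}

\subsection{Covert bidding}
Corollary~\ref{cor:threat} controls the competition on the items that the deviator loses. He needs to control it on those he wins. Choosing the items by independent coin tosses would do this, but it would space his wins badly. Waiting a fixed time would space them well, but the rivals' high bids could then synchronize with him. Algorithm~\ref{algo} avoids both problems.

\begin{algorithm}
\caption{Covert rule with share $y\in(0,1)$}\label{algo}
\begin{algorithmic}[1]
\State Draw $\xi$ uniformly in $[0,1]$. Between auctions, let $\dot\xi=y(1-\xi)$.
\For{each auction}
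\If{$\xi>1-y$}
\State \emph{pick} the item (bid enough to win it) and set $\xi\gets0$
\Else
\State \emph{decline} the item (bid $0$) and set $\xi\gets\xi/(1-y)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:covert}
The declined auctions form a Poisson process of intensity $1-y$. For each $t$, the state $\xi_t$ is uniform and independent of the auctions declined up to time $t$. The picks form a stationary renewal process of intensity $y$.
\end{lemma}

This independence is of the same kind as in Burke's theorem~\cite{Burke}. Dependent thinnings that leave a Poisson process were constructed in~\cite{Ball,HLS}, and online thinnings that regularize random points in~\cite{DFGR}. We need a single online rule that leaves a Poisson process and removes regular points.

Let $T_y$ be the time between two picks, and set $P_y(t)=y\,\EE\min(T_y,t)$. This is the probability of a pick in a window of length $t$. For any stationary selection of a share $x$ of the auctions, that probability is at most $\min(xt,1-e^{-t})$. The covert rule comes within the factor we need.

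\begin{lemma}\label{lem:spacing}
Let $x\in(0,1]$, and define $y\in(0,\varphi^{-2}]$ by
\begin{equation}\label{eq:y}
y+\frac{y}{1-y}=\frac{\varphi^2x}{1+\varphi x}.
\end{equation}
Then $(1+\varphi x)\,y\ge x$, and $(1+\varphi x)P_y(t)\ge\min(xt,1-e^{-t})$ for all $t\ge0$.
\end{lemma}

\subsection{The exact constant}
Corollary~\ref{cor:threat} and Lemma~\ref{lem:covert} imply that a share $y$ can be bought for at most
\[
yR+\frac{y}{1-y}(W-W_i).
\]
The second term is the price of that share in Kelly's proportional mechanism~\cite{Kelly,JT}, when every rival bids his equilibrium value. This leads to our main result.

\begin{theorem}\label{th:upper}
For every random profile in second price auctions, and every deterministic profile in first price auctions,
\[
\OPT\le\varphi^2\,(W+\Reg)+\gamma\sum_ik_i(\infty).
\]
\end{theorem}

The last term amounts to one item per buyer over the whole horizon. The constant cannot be improved.

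\begin{theorem}\label{th:lower}
For every $\varepsilon>0$ there are values $(k_i)$ and a deterministic profile such that, in both formats and for all small enough $\gamma$,
\[
W\ge\tfrac12,\qquad \Reg\le\varepsilon W,\qquad \OPT\ge\LOT\ge(\varphi^2-\varepsilon)W.
\]
This remains true if a deviator observes all past and current competing bids.
\end{theorem}

In the example, one buyer has constant value $1$. He faces a crowd whose values grow linearly with age, with total slope $w=\varphi^{-2}$. The crowd would earn about $w$ from very few items. It nevertheless holds most of them, at a price near zero, by threatening to raise the price to $w/(1-y)$ if the first buyer takes a larger share $y$. He therefore settles for a free share of $\max_y y(1-w/(1-y))=\varphi^{-4}$. The ratio is $(1+w)/(w+\varphi^{-4})=\varphi^2$. To prevent him from lowering the price by buying in bursts, we spread the crowd over many time scales.

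In any market whose values are not all zero, $\OPT$ stays bounded away from zero as $\gamma\to0$. The two theorems thus give the long-run price of anarchy.

\begin{corollary}
Over such markets, and in each of the two settings of Theorem~\ref{th:upper},
\[
\lim_{\varepsilon\to0}\ \sup_{n,(k_i)}\ \limsup_{\gamma\to0}\ \sup_{\text{profiles with }\Reg\le\varepsilon W}\frac{\OPT}{W}=\frac{3+\sqrt5}2 .
\]
\end{corollary}

\section{Shading strategy}

\subsection{Simple deviations}
Theorem~\ref{th:upper} is an inequality for all profiles, and we do not claim that every market has one with small $\Reg$. The covert rule is not in $\cB(k_i)$, and it may overbid. We now limit the deviations to the buyers' own class.

\begin{theorem}\label{th:closed}
In both formats and for every $\gamma>0$:
\begin{enumerate}
\item[(a)] every random profile satisfies $\OPT\le4\,(W+\Reg_{1/2})$;
\item[(b)] every deterministic profile satisfies $\LOT\le\varphi^2\,(W+\Reg_\cB)$.
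\end{enumerate}
\end{theorem}

Part (a) covers equilibria that always exist. Suppose that each buyer chooses from a finite subset of $\cB(k_i)$ containing $k_i/2$, such as a grid of shading factors. Then every mixed or coarse correlated equilibrium of this finite game achieves $\OPT/4$. Bidding half is the classical deviation of smoothness proofs~\cite{ST}, and Lemma~\ref{lem:threat} is what makes it usable here.

Part (b) is tight by Theorem~\ref{th:lower}. Its deviation is borrowed from the correspondence between bidding games and random-turn games~\cite{LLPSU,AHI}.

\subsection{General value dynamics}
Now let buyer $i$ earn a total of $f_i(S)$ from a finite set $S\subset\RR$ of win times, with $f_i(\emptyset)=0$. Assume that $f_i$ is monotone, submodular and invariant under time translation. Assume also that it has memory $D<\infty$, meaning that it is additive over sets at distance at least $D$. An example is
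\[
f(S)=\int\Psi\Big(\sum_{s\in S}w(t-s)\Big)\dd t,
\]
where $w\ge0$ is bounded with compact support, and $\Psi$ is concave and increasing with $\Psi(0)=0$. The value $v_i(t)$ of an item is its marginal value given the buyer's past wins. A shading profile bids $\alpha_iv_i(t)$ with constants $\alpha_i\in[0,1]$. Here $\Reg_{1/2}$ refers to the deviation $\alpha_i=1/2$.

\begin{theorem}\label{th:general}
Under these assumptions, in both formats, every random shading profile satisfies
\[
\OPT\le4\,(W+\Reg_{1/2})+(3+D)\sqrt\gamma\,\max_if_i(\{0\}).
\]
\end{theorem}

\section{Conclusion}
Dynamic values let buyers defend their shares with threats, even when they only look at their own age. With concave values and monotone bids below them, the worst long-run welfare loss at approximate equilibria is a factor $\varphi^2$. When deviations are limited to age-based bids, the factor against $\OPT$ lies between $\varphi^2$ and $4$, and we leave its value open. Bursty arrivals and items of unequal quality are also left for future work.

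\clearpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section*{Proof of Section 2}

\subsection*{Lemma~\ref{lem:age}}
\begin{proof}
The process $Y=\min(\tau,s)$ starts at $s$, grows at unit speed while $\tau<s$, and drops to $0$ at each win. Integrating $\dd(e^{-\gamma t}Y_t)$ gives $\rate{Y}{S}=\gamma s+\Phi(s)-\gamma\overline Y$. Since $\rate{Y}{S}=\int_0^s\nu$ and $\overline Y=\int_0^s(1-\Phi)$, this is~\eqref{eq:min}. So $\Phi$ is Lipschitz with $\Phi'+\gamma\Phi=\nu$ almost everywhere, which gives~\eqref{eq:Phi}.

If $S$ is causal, then $\tau$ is predictable, so $\rate{\mathbf 1\{\tau\ge s\}}{\cA}=1-\Phi(s)$. Subtracting $\nu(s)$ gives the formula for $N$. As $N$ is non-decreasing, $0\le\nu(r)-\nu(s)\le\Phi(s)-\Phi(r)$ for $r\le s$, so $\nu$ is continuous. Continuity at $\infty$ follows from monotone convergence.
\end{proof}

\paragraph{A comparison principle}
With the notation of Lemma~\ref{lem:age},
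\[
\rate{k(\tau)}{S}=k(0)\nu(0)+\int_0^\infty k'\nu,\qquad \overline{k(\tau)}=k(0)+\int_0^\infty k'(1-\Phi).
\]
Let $h$ be bounded, with $h(0)\ge0$ and $\int_0^se^{\gamma r}h(r)\,\dd r\ge0$ for all finite $s$. Then
\begin{equation}\label{eq:comp}
k(0)h(0)+\int_0^\infty k'h\ge0 .
\end{equation}
Indeed, $k'(r)e^{-\gamma r}$ decreases to $0$, so it is a positive mixture of indicators of bounded intervals $[0,s]$.

\section*{Proof of Section 3}

\subsection*{Lemma~\ref{lem:threat}}
\begin{proof}
Let $\Phi,\nu,N$ and $\hat\Phi,\hat\nu,\hat N$ be given by Lemma~\ref{lem:age} for $S$ and $\hat S$. For $0\le p<b(\infty)$, put $\sigma_p=\inf\{s:b(s)>p\}$. Since $N$ is continuous, the hypothesis reads $R\ge\int_0^{b(\infty)}(1-N(\sigma_p))\,\dd p$. Hence $(b(s)-R)^+\le\int_0^{b(s)}N(\sigma_p)\,\dd p$ for every $s$, and
\[
\rate{(b(\hat\tau)-R)^+}{\hat S}\le\int_0^{b(\infty)}\hat\nu(\sigma_p)N(\sigma_p)\,\dd p .
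\]
Let $M(s)=\max_{r\in[s,\infty]}\hat\nu(r)N(r)$, which is continuous and non-increasing. Because $b\le k$, we have $\sigma_p\ge\inf\{s:k(s)>p\}$. The right-hand side is therefore at most $k(0)M(0)+\int k'M$. By~\eqref{eq:comp}, it suffices to prove that
\[
Q(s)=\int_0^se^{\gamma r}(\nu(r)-M(r))\,\dd r\ge0\quad\text{for all finite }s,
\]
since this also gives $\nu(0)\ge M(0)$ by continuity.

The function $Q$ is $C^1$ and $Q(0)=0$. If it took a negative value, there would be a point where both $Q<0$ and $Q'<0$. We show that $Q'(s)<0$ implies $Q(s)>0$.

Suppose that $\nu(s)<M(s)=\hat\nu(t)N(t)$, with $t\in[s,\infty]$. First, $t$ is finite. Indeed,~\eqref{eq:Phi} gives $\nu(\infty)=\gamma\Phi(\infty)=\frac\gamma{1+\gamma}N(\infty)$, and likewise $\hat\nu(\infty)\le\frac\gamma{1+\gamma}$. So $\hat\nu(\infty)N(\infty)\le\nu(\infty)\le\nu(s)$.

On $[s,t]$, the function $M$ is constant and exceeds $\nu$, so $Q(s)\ge Q(t)$. For $r\le t$ we have $M(r)\le\hat\nu(r)N(t)$, because $\hat\nu$ decreases, $N$ increases, and $M(t)=\hat\nu(t)N(t)$. Using~\eqref{eq:Phi} and then $\hat\Phi+\hat\nu\le1$, we get
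\begin{align*}
e^{-\gamma t}Q(t)&\ge\Phi(t)-N(t)\hat\Phi(t)\\
&\ge\Phi(t)-N(t)(1-\hat\nu(t))=\hat\nu(t)N(t)-\nu(t)>0.\qedhere
\end{align*}
\end{proof}

\subsection*{Lemma~\ref{lem:covert}}
\begin{proof}
Let $\lambda$ be the uniform law on $[0,1]$, and let $\lambda_t$ be its image under the flow of $\dot\xi=y(1-\xi)$. The law $\lambda_t$ has density $e^{yt}$ on $[1-e^{-yt},1]$. Let $\pi_t$ be the law of $\xi_t$ restricted to the event that no auction has yet been declined. Decomposing at the last auction gives
\[
\pi_t=e^{-t}\lambda_t+\int_0^t\pi_{t-s}\big((1-y,1]\big)\,e^{-s}\,\delta_{1-e^{-ys}}\,\dd s .
\]
This linear Volterra equation has a unique bounded solution.

The solution is $\pi_t=e^{-(1-y)t}\lambda$. To check this, note that the first term has density $e^{-(1-y)t}$ on $[1-e^{-yt},1]$. The second term puts mass $e^{-(1-y)t}ye^{-ys}\dd s$ at $1-e^{-ys}$, which is the same density on $[0,1-e^{-yt}]$.

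So the first declined auction occurs at an exponential time of parameter $1-y$. Given that time, $\xi$ is uniform on $[0,1-y]$ just before it, hence uniform on $[0,1]$ just after it. The strong Markov property lets us repeat the argument, which proves the first two claims. In particular, $\xi$ is a stationary Markov process. Picks occur with intensity $\Pr(\xi>1-y)=y$, and each one resets $\xi$ to $0$.
\end{proof}

\subsection*{Lemma~\ref{lem:spacing}}
\begin{proof}
Put $z=y/(1-y)$, $q=y+z$ and $\eta=q/(\varphi^2y)=(2+z)/\varphi^2$. As $x$ increases to $1$, the numbers $y,z,q,\eta$ increase to $\varphi^{-2},\varphi^{-1},1,1$. Equation~\eqref{eq:y} says that $\eta y=x/(1+\varphi x)$, which gives the first claim.

\emph{Step 1: reduction to one value of $t$.}
The function $P_y(t)=y\int_0^t\Pr(T_y>s)\,\dd s$ is concave. A pick requires an auction, so $e^s\Pr(T_y>s)$ is non-decreasing. Therefore $P_y(t)/(1-e^{-t})$ is non-decreasing and at least $y$. This settles the case $x=1$.

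For $x<1$, it is enough to find one $t>0$ such that
\begin{equation}\label{eq:goal}
xt\ge1-e^{-t}\quad\text{and}\quad P_y(t)\ge\eta m,\qquad\text{where } m=yt.
\end{equation}
Concavity then gives the lemma up to the positive root of $xs=1-e^{-s}$. The monotonicity of $P_y(s)/(1-e^{-s})$ gives it beyond that root.

\emph{Step 2: a formula for $P_y$.}
Let $\Lambda_t=e^{-yt}(1-y)^{-|\cA\cap[0,t]|}$ and $Z_t=y\int_0^t\Lambda_t/\Lambda_s\,\dd s$. If every auction were declined, the state at time $t$ would be $Z_t+\xi_0\Lambda_t$. These dynamics preserve both $(1,\infty)$ and $[1,\infty)$. So there is no pick in $[0,t]$ exactly when $Z_t+\xi_0\Lambda_t\le1$, and moreover $Z_t+\Lambda_t\ge1$. Given $\cA$, the probability of no pick is thus $(1-Z_t)^+/\Lambda_t$.

Now $\Lambda_t$ is the likelihood ratio of a Poisson process of intensity $1$ against one of intensity $1-y$. (Thus $Z_t/y$ is the Shiryaev--Roberts statistic of change detection.) Writing $\EE_*$ for the expectation under intensity $1-y$, we obtain
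\[
P_y(t)=\EE_*\min(Z_t,1).
\]
Under that law, $\Lambda$ is a martingale with mean $1$ and $\EE_*\Lambda_s^2=e^{yzs}$. By time reversal, $Z_t$ has the law of $y\int_0^t\Lambda_s\,\dd s$. Its mean is $m$, and its variance is
\[
\sigma^2=2y^2\int_0^t(t-s)(e^{yzs}-1)\,\dd s=2m^2\sum_{j\ge1}\frac{(zm)^j}{(j+2)!}\le\frac{zm^3}{3(1-zm/4)}
\]
when $zm<4$. We will choose $t$ so that
\begin{equation}\label{eq:num}
zm\le0.4\qquad\text{and}\qquad zm^2\le10(1-\eta)(1-\eta m).
\end{equation}
These conditions imply $\sigma^2\le4\ell(\ell+1-m)$, where $\ell=(1-\eta)m>0$ and $\ell+1-m>0$. The Cauchy--Schwarz inequality, used as in Scarf's bound, then gives
\[
\EE_*(Z_t-1)^+\le\tfrac12\Big(\sqrt{\sigma^2+(1-m)^2}-(1-m)\Big)\le\ell .
\]
Hence $P_y(t)\ge m-\ell=\eta m$, as required in~\eqref{eq:goal}.

\emph{Step 3: the case $y\le0.3$.}
Take $t=1/x$. Then $\eta m=1-q/\varphi$. Since $q/z=2-y$, the second condition in~\eqref{eq:num} becomes $m^2\le B$, where $B=10(1-\eta)(2-y)/\varphi$. Both $m=(1-q/\varphi)/\eta$ and $B$ decrease with $y$. Evaluating at the endpoints gives the following bounds, and each row implies~\eqref{eq:num}.
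\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
range of $y$ & $m\le$ & $z\le$ & $B\ge$\\ \midrule
$(0,\,0.15]$ & $1.31$ & $0.18$ & $1.92$\\
$[0.15,\,0.25]$ & $0.97$ & $0.34$ & $1.17$\\
$[0.25,\,0.3]$ & $0.72$ & $0.43$ & $0.75$\\ \bottomrule
\end{tabular}
\end{center}

\emph{Step 4: the case $0.3\le y<\varphi^{-2}$.}
Take $t=2(1-x)/x$, so that $xt=2t/(2+t)\ge1-e^{-t}$. Then $\eta m=2(1-x)/(1+\varphi x)=2(1-q)$. In this range $q\ge0.728$, $\eta\ge0.927$ and $z\le0.62$. Hence $\eta m\le0.55$ and $zm\le0.4$.

Moreover $\dd q/\dd z=1+(1-y)^2\le1.49$, so
\[
1-q\le1.49\,(\varphi^{-1}-z)=1.49\,\varphi^2(1-\eta)\le4(1-\eta).
\]
Thus $m\le9(1-\eta)$, and $zm^2\le3.6(1-\eta)\le10(1-\eta)(1-\eta m)$.
\end{proof}

\subsection*{Theorem~\ref{th:upper}}
\begin{proof}
\emph{The deviation.}
Fix a deterministic profile, and let buyer $i$ use the covert rule with share $y$. Put $z=y/(1-y)$. His picks do not reset the rivals' ages. So the highest competing bid $c_t$ is a function of the auctions declined before $t$. In a second price auction, he picks by bidding above $\max_jk_j(\infty)$ and pays $c_t$. This does not require knowing the profile. In a first price auction, he computes $c_t$ from the profile and bids above it by an arbitrarily small amount.

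By Lemma~\ref{lem:covert}, $c_t$ and $\xi_t$ are independent. So the rate of $c$ over the picks is $y\overline c$, while Corollary~\ref{cor:threat} gives $(1-y)(\overline c-R)\le W-W_i$.

Extend the picks to a stationary renewal process on $\RR$. At each pick, the true age is at least the preceding gap of this process. By Campbell's formula, his rate of value is at least $y\,\EE k_i(T_y)$. Averaging over the profile if it is random, and writing $r_i$ for his regret, we get
\begin{equation}\label{eq:dev}
y\,\EE k_i(T_y)\le u_i+r_i+yR+z(W-W_i).
\end{equation}

\emph{The benchmark.}
Take any allocation. Let $x_i$ be the rate of items and $F_i$ the rate of value that it gives to buyer $i$, so that $\sum_ix_i\le1$. Fix $i$ with $x=x_i>0$, and define $y$ by~\eqref{eq:y}.

An age below $s$ requires an auction in the last $s$ units of time, so $\Phi(s)\le1-e^{-s}$. Also $\nu\le x$. By~\eqref{eq:min}, the rate of $\min(\tau,s)$ over his items is at most $\min(xs,1-e^{-s})+\gamma s$. By concavity, $k_i(\tau)=k_i(0)+\int\min(\tau,s)\,\rho(\dd s)$ for a positive measure $\rho$ with $\int s\,\rho(\dd s)\le k_i(\infty)$. Lemma~\ref{lem:spacing} now gives
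\begin{equation}\label{eq:bench}
F_i\le(1+\varphi x)\,y\,\EE k_i(T_y)+\gamma k_i(\infty).
\end{equation}

\emph{Summation.}
Let $\delta=(1+\varphi x)y-x$. By~\eqref{eq:y} and $\varphi^2=1+\varphi$, we have $(1+\varphi x)z=\varphi x-\delta$. With Lemma~\ref{lem:spacing}, this shows that $0\le\delta\le\varphi x$. The rivals pay at most their values, so $R-(W-W_i)\le R_i$. Therefore
\begin{align}
&(1+\varphi x)\big(u_i+yR+z(W-W_i)\big)\notag\\
&\qquad=u_i+x(R+\varphi W)-\varphi xR_i+\delta\big(R-(W-W_i)\big)\notag\\
&\qquad\le u_i+x(R+\varphi W).\label{eq:sum}
\end{align}
Combining~\eqref{eq:dev}, \eqref{eq:bench} and~\eqref{eq:sum} gives
\[
F_i\le u_i+x_i(R+\varphi W)+\varphi^2r_i+\gamma k_i(\infty).
\]
This also holds when $x_i=0$. Sum over $i$ and use $\sum_iu_i+R=W$.
\end{proof}

\subsection*{Theorem~\ref{th:lower}}
\begin{proof}
\emph{The market.}
Put $a=1/\varphi$, $\theta=a^4$ and $g_0=1/(1-\theta)$. Define
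\[
\psi(g)=\min\{5(g-g_0)^+,\ a^2g,\ 1\}.
\]
This function is non-decreasing and $5$-Lipschitz, and it equals $1$ for $g\ge3$. We claim that
\begin{equation}\label{eq:psi}
\frac{1-\psi(g)}{g}\ge1-\psi(g)-\theta\qquad\text{for all } g\in(0,\infty].
\end{equation}
This is clear for $g\le g_0$ and for $g=\infty$. For the other values, it says that $\psi(g)\ge\psi_0(g)$, where $\psi_0(g)=1-\theta g/(g-1)$. The function $\psi_0$ is concave and at most $1$. It vanishes at $g_0$, where its slope is $(1-\theta)^2/\theta=5$. Finally $\psi_0(g)\le a^2g$, because by Cauchy--Schwarz
\[
\frac{a^2}{1/g}+\frac{a^4}{1-1/g}\ge(a+a^2)^2=1.
\]

Fix an integer $K\ge2$. Buyer $0$ has constant value $1$ and always bids $1/K$. The crowd consists of groups $\ell=1,\dots,K^2$. Group $\ell$ has $K^\ell$ buyers $j$, each with time scale $s_j=K^{\ell+2}$. Their values and bids are
\[
k_j(\tau)=a^2\min(\tau/s_j,K^2),\qquad b_j(\tau)=\psi(\tau/s_j)\le k_j(\tau).
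\]
The weights $1/s_j$ sum to $K^{-2}$ in each group and to $1$ overall. Below, constants in $O(\gamma)$ depend only on $K$. The symbol $o(1)$ refers to the limit $\gamma\to0$ followed by $K\to\infty$.

\emph{The current price is close to the crowd's winning bids or above them.}
Let buyer $0$ use any causal strategy. Let $C_\ell(t)$ be the highest bid at time $t$ in the groups $\ell,\dots,K^2$. Put $C_{K^2+1}=0$ and $c=C_1\le1$. Let $s_jg_j(t)$ be the time from the last win of $j$ before $t$ to his first win at or after $t$, taken to be infinite if either win does not exist. Put $\beta_j=\psi(g_j)$ and $\beta=\sum_j\beta_j/s_j$. We show that, for small $\gamma$,
\begin{equation}\label{eq:key}
\overline\beta\le\overline c+24/K .
\end{equation}

Let $j$ be in group $\ell$, and let $r$ range over the $3K+1$ multiples of $s_j/K$ in $[0,3s_j]$. At one of the times $t+r$, buyer $j$ bids at least $\beta_j(t)-5/K$. To see this, take the last of these times that is not after his next win. Either it is within $s_j/K$ of that win, or $r=3s_j$ and he bids $1$.

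The bids in higher groups rise at speed at most $5/(Ks_j)$. So $C_{\ell+1}(t+r)\le c_t+15/K$, and therefore
\[
\beta_j(t)\le c_t+\frac{20}K+\sum_r(C_\ell-C_{\ell+1})(t+r).
\]
Shifting a non-negative process by $r$ multiplies its time average by at most $e^{\gamma r}$. Take time averages and sum with the weights $1/s_j$. The differences telescope over $\ell$, and
\[
\overline\beta\le\overline c+\frac{20}K+(1+O(\gamma))\frac{3K+1}{K^2}.
\]
This proves~\eqref{eq:key}.

We also need to convert sums over wins into time averages. Let $S_j$ be the wins of $j$, and let $\chi$ take values in $[0,1]$. Spread each win evenly over the gap that precedes it. Up to the horizon $T_\gamma$, only the first win and the last incomplete gap are miscounted. Hence
\begin{equation}\label{eq:spread}
\rate{\chi(\tau_j/s_j)}{S_j}=\overline{\chi(g_j)/(s_jg_j)}+O(\gamma).
\end{equation}

\emph{Deviations of buyer $0$.}
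In both formats, he pays at least $c_t$ for a win. By~\eqref{eq:spread}, \eqref{eq:psi} and~\eqref{eq:key}, his payoff under any causal strategy is at most
\begin{align}
\rate{1-c}{\cA}-\sum_j\rate{1-b_j(\tau_j)}{S_j}
&\le(1-\overline c)-(1-\overline\beta-\theta)+O(\gamma)\notag\\
&\le\theta+o(1).\label{eq:zero}
\end{align}

\emph{Play under the profile.}
When buyer $0$ wins, $c_t\le1/K$. Also $\beta_j>0$ implies $1/g_j<1-\theta$. So~\eqref{eq:spread} and~\eqref{eq:key} give
\[
\overline c=\rate{c}{\cA}\le\frac1K+(1-\theta)\Big(\overline c+\frac{24}K\Big)+O(\gamma).
\]
Hence $\overline c=o(1)$ and $R\le\overline c+1/K=o(1)$.

The wins of $j$ are at least $g_0s_j$ apart, so the crowd wins at rate at most $1-\theta+O(\gamma)$. Buyer $0$ gets all the other items. With~\eqref{eq:zero}, this shows that $W_0=\theta+o(1)$ and that his regret is $o(1)$.

By~\eqref{eq:min}, the rate of value of $j$ under any allocation is at most $a^2/s_j+O(\gamma)$. Under the profile it is at least $(a^2/s_j)(1-\overline c)$, because $\tau_j\ge K^2s_j$ forces $c=1$. So the crowd has total value $a^2+o(1)$ and total regret $o(1)$. Thus $W=a^2+a^4+o(1)$, where $a^2+a^4>1/2$, and $\Reg=o(1)$.

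\emph{A better allocation.}
Give each item to $j$ with probability $1/(Ks_j)$, and to buyer $0$ with probability $1-1/K$. As $\gamma\to0$, the rate of value of $j$ tends to $(a^2/s_j)(1-e^{-K})$. Hence $\LOT\ge1+a^2-o(1)$. Finally, $(1+a^2)/(a^2+a^4)=\varphi^2$.
\end{proof}

\section*{Proof of Section 4}

\subsection*{Theorem~\ref{th:closed}}
\begin{proof}
(a) Fix an allocation and a buyer $i$. Let $x=x_i$ and $F_i$ be as in the proof of Theorem~\ref{th:upper}, and let $\Phi,\nu$ be the functions of Lemma~\ref{lem:age} for this allocation. Fix a deterministic profile, and let hats denote the quantities of buyer $i$ when he deviates to $k_i/2$. We first show that
\begin{equation}\label{eq:half}
F_i\le\hat W_i+x\,\overline{k_i(\hat\tau)} .
\end{equation}
Put $h=\hat\nu+x(1-\hat\Phi)-\nu$, so that $h(0)\ge0$. For a given $s$, put $\omega=x(1-e^{-\gamma s})/\gamma$. By~\eqref{eq:Phi}, we have $\Phi(s)\le\min(1,\omega)$ and
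\[
e^{-\gamma s}\int_0^se^{\gamma r}h(r)\,\dd r\ge\hat\Phi(s)+\omega(1-\hat\Phi(s))-\Phi(s)\ge0 .
\]
So~\eqref{eq:half} follows from~\eqref{eq:comp}.

Whenever the deviator does not win, $k_i(\hat\tau)\le2c$. Corollary~\ref{cor:threat} thus gives
\[
\overline{k_i(\hat\tau)}=\rate{k_i(\hat\tau)}{\cA}\le\hat W_i+2(W-W_i+R).
\]
His payoff is at least $\hat W_i/2$. Average over the profile, and let $r_i$ be his regret for this deviation. Since $u_i\le W_i$,
\begin{equation}\label{eq:four}
F_i\le2(1+x)(u_i+r_i)+2x(W-W_i+R)\le2u_i+4r_i+2x(W+R).
\end{equation}
The sum over $i$ is at most $2(W-R)+4\Reg_{1/2}+2(W+R)=4(W+\Reg_{1/2})$.

(b) Fix a buyer $i$ and $y\in(0,1)$, and write $k=k_i$ and $z=y/(1-y)$. Let $V(\tau)$ be his expected discounted value from age $\tau$ when he receives each item with probability $y$. His rate of value under this lottery is $G(y)=\gamma V(\infty)$. With $X$ exponential of parameter $y$, set
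\[
d(\tau)=k(\tau)+V(0)-V(\tau)=k(\tau)-\EE\big[e^{-\gamma X}(k(\tau+X)-k(X))\big].
\]
By concavity, $d\in\cB(k)$. Also $V'=\gamma V-yd$. Integrating $\dd(e^{-\gamma t}V(\hat\tau_t))$ shows that every causal set of wins $\hat S$ satisfies
\[
\rate{k(\hat\tau)}{\hat S}=G(y)+(1-y)\rate{d(\hat\tau)}{\hat S}-y\rate{d(\hat\tau)}{\cA\setminus\hat S}.
\]
Let him deviate to $\min\{d,\ yR+(1-y)d\}$, which lies in $\cB(k)$. When he wins, he pays at most $yR+(1-y)d$. When he does not win, $yd\le yR+z(c-R)^+$. By Corollary~\ref{cor:threat}, his payoff is at least $G(y)-yR-z(W-W_i)$. This is~\eqref{eq:dev} with $G(y)$ on the left, and with $r_i$ now the regret within $\cB(k)$.

Adding a win never lowers the total value up to a given horizon, since $k$ is subadditive. So $G$ is non-decreasing. Adding a win also lowers ages, so $G(y)/y$, which is the time average of $k(\tau)$ under the lottery, is non-increasing. For a lottery share $x>0$ and $y$ given by~\eqref{eq:y}, Lemma~\ref{lem:spacing} therefore yields
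\[
G(x)\le\max(1,x/y)\,G(y)\le(1+\varphi x)\,G(y).
\]
Apply~\eqref{eq:sum} and sum over the buyers.
\end{proof}

\subsection*{Theorem~\ref{th:general}}
\begin{proof}
Fix the shading factors, and let hats denote the play when buyer $i$ deviates to $1/2$. Truncate all sets of wins at $T_\gamma$. The winning bids of a rival $j$ add up to $\alpha_jf_j(\hat S_j)$. As in the analysis of the greedy algorithm~\cite{LLN}, monotonicity and submodularity give
\[
\alpha_jf_j(\hat S_j)\le f_j(S_j)+\sum_{t\in\hat S_j\setminus S_j}\alpha_jv_j(t).
\]
Each term of the sum is a losing bid in the original play, so it is at most the price paid at $t$ in that play. The sets $\hat S_j$ are disjoint. Hence $\rate{c}{\cA\setminus\hat S_i}\le W-W_i+R$, and as before
\[
\overline{\hat v_i}\le\hat W_i+2(W-W_i+R).
\]

Let $\Omega$ be the expected optimal total value of the auctions in an interval of length $H$. By subadditivity,
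\[
\Omega\le H\max_if_i(\{0\})\qquad\text{and}\qquad\OPT\le\gamma\,\EE\lceil T_\gamma/H\rceil\,\Omega\le(1/H+\gamma)\,\Omega.
\]
Cover the line with blocks of length $H$ separated by gaps of length $D$, with a uniform random shift. Draw a fresh Poisson sample in each block and allocate it optimally. This defines stationary point processes $O_i$, independent of the game, whose intensities $x_i$ sum to at most $1$. Put $F_i=\gamma\,\EE f_i(O_i\cap[0,T_\gamma])$. By the memory assumption, the values of complete blocks add up, so
\[
\sum_iF_i\ge\Big(\frac1{H+D}-2\gamma\Big)\Omega\ge\OPT-\Big(3\gamma H+\frac DH\Big)\max_if_i(\{0\}).
\]

After truncation at $T_\gamma$, submodularity gives $f_i(O_i)\le f_i(\hat S_i)+\sum_{t\in O_i}\hat v_i(t)$. By independence, $F_i\le\hat W_i+x_i\overline{\hat v_i}$. This replaces~\eqref{eq:half}, so~\eqref{eq:four} holds and $\sum_iF_i\le4(W+\Reg_{1/2})$. Take $H=\gamma^{-1/2}$.
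\end{proof}

\begin{thebibliography}{99}
\bibitem{ALV} M.~\c{S}.~Ahunbay, B.~Lucier, A.~Vetta. Two-buyer sequential multiunit auctions with no overbidding. arXiv:2006.03142, 2020.
\bibitem{AHI} G.~Avni, T.~A.~Henzinger, R.~Ibsen-Jensen. Infinite-duration poorman-bidding games. \emph{WINE}, 2018.
\bibitem{Ball} K.~Ball. Poisson thinning by monotone factors. \emph{Electronic Communications in Probability} 10, 2005.
\bibitem{BBW} S.~Balseiro, O.~Besbes, G.~Weintraub. Repeated auctions with budgets in ad exchanges: approximations and design. \emph{Management Science} 61, 2015.
\bibitem{Burke} P.~J.~Burke. The output of a queuing system. \emph{Operations Research} 4, 1956.
\bibitem{DFGR} R.~Dwivedi, O.~N.~Feldheim, O.~Gurel-Gurevich, A.~Ramdas. The power of online thinning in reducing discrepancy. arXiv:1608.02895, 2016.
\bibitem{FLS} M.~Feldman, B.~Lucier, V.~Syrgkanis. Limits of efficiency in sequential auctions. arXiv:1309.2529, 2013.
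\bibitem{spacing} G.~Fikioris, R.~Kleinberg, Y.~Kolumbus, R.~Kumar, Y.~Mansour, \'E.~Tardos. Learning in budgeted auctions with spacing objectives. arXiv:2411.04843, 2024.
\bibitem{temporal} G.~Fikioris, R.~Kleinberg, Y.~Kolumbus, Y.~Mansour, \'E.~Tardos. Robust temporal guarantees in budgeted sequential auctions. arXiv:2602.17916, 2026.
\bibitem{FT} G.~Fikioris, \'E.~Tardos. Liquid welfare guarantees for no-regret learning in sequential budgeted auctions. arXiv:2210.07502, 2022.
\bibitem{GT} J.~Gaitonde, \'E.~Tardos. Virtues of patience in strategic queuing systems. \emph{EC}, 2021.
\bibitem{HCG} B.~Heymann, R.~Chan-Renous-Legoubin, A.~Gilotte. A pragmatic policy learning approach to account for users' fatigue in repeated auctions. arXiv:2407.10504, 2024.
\bibitem{HGC} B.~Heymann, A.~Gilotte, R.~Chan-Renous. Repeated bidding with dynamic value. arXiv:2308.01755, 2023.
\bibitem{HS} B.~Heymann, O.~Sakhi. Learning to bid in repeated second-price auctions with dynamic values and aggregated feedback. arXiv:2605.28133, 2026.
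\bibitem{HLS} A.~E.~Holroyd, R.~Lyons, T.~Soo. Poisson splitting by factors. arXiv:0908.3409, 2009.
\bibitem{IJS} K.~Iyer, R.~Johari, M.~Sundararajan. Mean field equilibria of dynamic auctions with learning. \emph{Management Science} 60, 2014.
\bibitem{JT} R.~Johari, J.~N.~Tsitsiklis. Efficiency loss in a network resource allocation game. \emph{Mathematics of Operations Research} 29, 2004.
\bibitem{Kelly} F.~Kelly. Charging and rate control for elastic traffic. \emph{European Transactions on Telecommunications} 8, 1997.
\bibitem{KI} R.~Kleinberg, N.~Immorlica. Recharging bandits. \emph{FOCS}, 2018.
\bibitem{LLPSU} A.~Lazarus, D.~Loeb, J.~Propp, W.~Stromquist, D.~Ullman. Combinatorial games under auction play. \emph{Games and Economic Behavior} 27, 1999.
\bibitem{LLN} B.~Lehmann, D.~Lehmann, N.~Nisan. Combinatorial auctions with decreasing marginal utilities. \emph{Games and Economic Behavior} 55, 2006.
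\bibitem{PST} R.~Paes Leme, V.~Syrgkanis, \'E.~Tardos. Sequential auctions and externalities. arXiv:1108.2452, 2011.
\bibitem{PPHL} E.~Patard, C.~Pla, B.~Heymann, P.~Loiseau. DynamAuction: a reinforcement learning environment for repeated auctions with dynamic value. arXiv:2611.14000, 2026.
\bibitem{ST} V.~Syrgkanis, \'E.~Tardos. Composable and efficient mechanisms. \emph{STOC}, 2013.
\end{thebibliography}

\end{document}
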